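# Excludability Between Finite Automata: A Sharp Threshold for the Value of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players play a finite repeated game with vector payoffs by means of deterministic automata, which they may choose at random. Player 1 has $k$ states and maximizes a continuous function $u$ of the long-run average payoff. Player 2 has $n$ states and minimizes it. For linear $u$, a subexponential advantage in size is known to be asymptotically worthless. We show that in general there is a threshold at $\log n/\log k=1$. Fix $\theta>0$, and let each size be subexponential in the other. The value tends to one limit when $n\ge k^{1+\theta}$, and to a possibly different limit when $k\ge n^{1+\theta}$. Both limits are expressed through convex approachable sets. In particular, for large $k$, a randomly chosen automaton with $k^{1+\theta}$ states excludes, with high probability, any given deterministic automaton with $k$ states from a closed set that has no convex approachable subset.

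## 1 Introduction

Blackwell (1956) asked which sets a player can approach, and from which sets he can be excluded, when payoffs are vectors. Lehrer and Solan (2009) showed that with bounded memory he can approach precisely those closed sets that contain a convex approachable set. Lehrer and Solan (2006) showed that every other closed set is excludable against bounded-recall strategies, and obtained partial results against automata. Their excluding player has unlimited resources.

This leaves a quantitative question. How much larger than his opponent must a player be in order to exploit the opponent's bounded memory?

For scalar payoffs the answer is classical. Ben-Porath (1993) proved that the value of a zero-sum game between automata converges to the value of the stage game, provided that each size is subexponential in the other; see also Neyman (1997). Lehrer (1988) proved the analogous result for bounded recall. More recent work, such as Hansen, Ibsen-Jensen and Neyman (2025), bounds the memory needed against an unrestricted opponent.

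We study Ben-Porath's game when the objective is an arbitrary continuous function of the average payoff vector. Within the subexponential range, we determine its asymptotic value whenever $\log n/\log k$ stays away from 1. The smaller player obtains the best level that he can secure with a convex approachable set, and no more. Thus the exponential threshold depends on the form of the objective. In a $2\times2$ example, the limit value moves from $0$ to $-1/2$ as $n$ moves from $k^{1-\theta}$ to $k^{1+\theta}$.

The main task is to construct the excluding automaton. It may have to wait about $k$ stages to learn the opponent's response to an action, and about $k$ such experiments may pass before that response recurs. Counting both takes $k^2$ states. We avoid this cost by ending long experiments at places determined by the opponent's own output. Many of his states are then driven into a single state, so he cannot both make the experiments long and keep count of them.

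Three earlier ideas enter the proof. Merging trajectories by reading a common text goes back to Pollard (1978); see also Dinur, Keller and Klein (2018) and Kempa and Kociumaka (2019). The ranking of competing goals resembles constructions for games on graphs (Zielonka, 1998). The storage of nested counters is in the spirit of Calude et al. (2017) and Jurdziński and Lazić (2017). We prove the versions that we need.

Our results concern mixtures of deterministic automata. They do not cover automata that randomize at every stage, which Lehrer and Solan allow. When the two limits differ, the value in the window $n=k^{1+o(1)}$ remains undetermined.

## 2 The Model and the Main Results

### 2.1 Repeated games with vector payoffs

The players have finite action sets $I$ and $J$. The action pair $(i,j)$ yields the payoff $m_{i,j}\in\mathbb R^d$, and $m_{p,q}$ is the expected payoff under mixed actions $p$ and $q$. Let $X$ be the convex hull of the payoffs. We normalize its diameter to be at most 1. We write $d(x,F)$ for the Euclidean distance from $x$ to $F$, and $B(F,\rho)=\{x: d(x,F)\le\rho\}$.

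### 2.2 Games between automata

An *automaton* consists of a finite set of states, an initial state, an action for each state, and a next state for each state and each action of the opponent. Its *size* is the number of states. The play of two automata is eventually periodic, so the long-run average payoff $\bar x$ exists.

**Definition 1** Let $u:X\to\mathbb R$ be continuous. Consider the zero-sum game in which player 1 chooses an automaton of size at most $k$, player 2 chooses one of size at most $n$, and player 1 receives $u(\bar x)$. Its value in mixed strategies is denoted $V(k,n)$.

Linear $u$ gives the game of Ben-Porath. The choice $u=-d(\cdot,F)$ gives the problem of approaching or excluding $F$.

### 2.3 Convex approachable sets

Put $H(q)=\{m_{p,q}:p\in\Delta(I)\}$. Let $\mathcal C_1$ be the family of compact convex subsets of $X$ that meet every $H(q)$. By Blackwell (1956), these are the compact convex subsets of $X$ that player 1 can approach. In particular, for $C\in\mathcal C_1$ he has a strategy under which the expected distance between the $N$-stage average and $C$ tends to 0, uniformly over the strategies of player 2. Define $\mathcal C_2$ symmetrically for player 2. Both families are compact in the Hausdorff metric.

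**Definition 2** The *lower and upper convex values* are
$$v^-=\max_{C\in\mathcal C_1}\min_{x\in C}u(x),\qquad v^+=\min_{D\in\mathcal C_2}\max_{x\in D}u(x).$$

Each member of $\mathcal C_1$ meets each member of $\mathcal C_2$, so $v^-\le v^+$. Equality holds for quasi-concave $u$. Indeed, the set $\{u\ge c\}$ then either belongs to $\mathcal C_1$ or misses some $H(q)$, which belongs to $\mathcal C_2$.

**Example 1** Let $I=J=\{0,1\}$, $m_{i,j}=(i,j)$, and
$$u(x,y)=-\big|\,x-|2y-1|\,\big|.$$
A member of $\mathcal C_1$ contains points $(a,0)$ and $(b,1)$, and hence their midpoint. One of the numbers $1-a$, $1-b$, $(a+b)/2$ is at least $1/2$. The segment $\{x=1/2\}$ attains this bound, so $v^-=-1/2$.

A member of $\mathcal C_2$ contains a segment joining $\{x=0\}$ to $\{x=1\}$. Such a segment meets the graph $x=|2y-1|$, so $v^+=0$.

### 2.4 The Main Results

**Theorem 1** *Fix the game, a continuous function $u$, and $\theta>0$. Let $k,n\to\infty$, with $\log n=o(k)$ and $\log k=o(n)$.*

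*(a) If $n\ge k^{1+\theta}$, then $V(k,n)\to v^-$.*

*(b) If $k\ge n^{1+\theta}$, then $V(k,n)\to v^+$.*

Part (b) is part (a) with the players interchanged. Part (a) follows from the next two propositions. The first adapts Ben-Porath's argument, and the second is the main contribution.

**Proposition 1** *If $k\to\infty$ and $\log n=o(k)$, then $\liminf V(k,n)\ge v^-$.*

**Proposition 2** *For all $\varepsilon,\theta>0$ and all large $k$, player 2 has a distribution over automata of size at most $k^{1+\theta}$ such that, against each automaton of size at most $k$,*
$$\mathbf P\big(u(\bar x)\le v^-+\varepsilon\big)\ge 1-1/k .$$

If a nonempty closed set $F$ contains no member of $\mathcal C_1$, then $v^-<0$ for $u=-d(\cdot,F)$. This gives the following.

**Corollary 1** *Let $F$ be a nonempty closed set with no convex approachable subset. There is $\varepsilon>0$ such that, for every $\theta>0$ and all large $k$, some distribution over automata of size at most $k^{1+\theta}$ ensures $\mathbf P(d(\bar x,F)\ge\varepsilon)\ge1-1/k$ against each automaton of size at most $k$.*

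By Theorem 1(b) and Example 1, the exponent $1+\theta$ cannot in general be replaced by a number below 1.

Applying Proposition 1 to both players, we also identify the scope of Ben-Porath's conclusion.

**Corollary 2** *The value $V(k,n)$ has a single limit over the whole range $\log n=o(k)$, $\log k=o(n)$ if and only if $v^-=v^+$.*

## 3 Approachability

**Proof of Proposition 1:** Let $C$ attain $v^-$, and fix $\varepsilon>0$. Choose $N$ and a strategy that keeps the expected distance between the $N$-stage average and $C$ below $\varepsilon$. This strategy is a mixture of pure $N$-stage strategies. Each of them can be implemented with $c$ states, where $c$ does not depend on $k$.

Player 1 draws $\lfloor k/c\rfloor$ of these strategies independently, and plays the resulting list cyclically. Fix an automaton of player 2 and one of its states. By Azuma's inequality and the convexity of $d(\cdot,C)$, the average payoff in one pass through the list, starting from that state, lies in $B(C,2\varepsilon)$ except with probability $e^{-\Omega(k)}$.

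With probability $1-o(1)$ this holds for all $n$ states at once. It then holds in every pass, and $\bar x\in B(C,2\varepsilon)$. The uniform continuity of $u$ completes the proof. ∎

## 4 Excludability

This section proves Proposition 2. Throughout, $k$ is large. We write $f\lesssim g$ if $f\le g(\log k)^c$, where $c$ may depend on the fixed parameters, but not on $k$ or on the opponent. We write $f\approx g$ if $f\lesssim g\lesssim f$. Every induction below has a bounded number of steps.

### 4.1 Reduction to a control problem

Let $A$ be a finite set of *letters*, and let $\Sigma\subset\mathbb R^d$ be a finite set of *symbols*, of diameter at most 1. A *machine* has at most $k$ states. In each step it receives a letter, emits a symbol and changes state, all deterministically. A *controller* is an automaton that chooses the letters and reads the symbols.

**Proposition 3** *Let $(K_a)_{a\in A}$ be convex sets, and let $F$ be a set that meets $\mathrm{conv}\{y_a:a\in A\}$ whenever $y_a\in K_a$ for all $a$. For $\varepsilon,\theta\in(0,1)$ and large $k$, there is a random controller of size at most $k^{1+\theta}$ with the following property. Against each machine that always answers $a$ with a symbol in $K_a$, the long-run average symbol lies in $B(F,\varepsilon)$ with probability $1-O(k^{-2})$.*

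**Proof of Proposition 2:** We may assume that $\theta<1$. Fix a small $\rho>0$. Choose mixed actions $(q_a)_{a\in A}$ so that every $H(q)$ is within Hausdorff distance $\rho$ of some $H(q_a)$. Let $\Sigma$ be a finite $\rho$-net of $X$, and put
$$K_a=B(H(q_a),2\rho),\qquad F=B(\{u\le v^-\},3\rho).$$
If $y_a\in K_a$ for all $a$, then $X\cap B(\mathrm{conv}\{y_a\},3\rho)$ belongs to $\mathcal C_1$, and therefore meets $\{u\le v^-\}$. Thus the hypothesis of Proposition 3 holds.

For each $a$, player 2 draws once a word of $\lceil\log^2k\rceil$ actions, independently according to $q_a$. To play the letter $a$, he plays this word, counts the action pairs, and rounds the average payoff to $\Sigma$. The automaton of player 1 thereby becomes a machine. By Azuma's inequality and a union bound over its states, with probability $1-O(k^{-2})$ it always answers $a$ with a symbol in $K_a$.

Apply Proposition 3 with $\rho$ and $\theta/2$. Playing the words multiplies the size by a factor $\lesssim1$. With probability $1-O(k^{-2})$, the point $\bar x$ is within $5\rho$ of $\{u\le v^-\}$. For small $\rho$ this gives $u(\bar x)\le v^-+\varepsilon$. ∎

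It remains to prove Proposition 3. It suffices to obtain distance $O(\varepsilon)$, with an absolute constant. We use a parameter $\delta\in(0,1/4]$, chosen in Section 4.4, and put $M=\lceil k^\delta\rceil$.

### 4.2 Tests and scanners

When the letter is held fixed, the machine emits from each state an infinite *text*. A *window* is a block of consecutive symbols, and its *mean* is their average. A *procedure* of *span* $\tau$ is an automaton that reads the text and halts within $\tau$ steps.

A *test* of length $U$ reads $U$ symbols and returns the average of those in $\lceil\log^2k\rceil$ positions, drawn at random in advance. It has $\lesssim U$ states and $\lesssim1$ possible outputs. By Hoeffding's inequality, with probability $1-O(k^{-2})$ it estimates the mean to any fixed accuracy, from all states of the machine at once.

Fix $\eta\in(0,1)$. A state is *$W$-variable* if the first $MW$ symbols of its text contain two windows of length $W$ whose means are more than $\eta$ apart. The next lemma uses such a difference to drive the machine into a small set of states.

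**Lemma 1** *Let $W$ be a positive integer with $MW\le k^2$. There is a random procedure, called a* scanner, *with span $5MW$ and $\lesssim M^2W$ states, that has the following property. For each machine and letter, one can attach to each realization of the scanner a set $Z$ of $\lesssim kM^8/W$ states such that, from each $W$-variable state, the scanner leaves the machine in $Z$ with probability $\gtrsim1$.*

**Proof.** If $W\le M^8$, read one symbol and let $Z$ contain all states. Otherwise put $N=\lfloor\eta W/20\rfloor$ and $G=\lceil M^\delta\rceil$. The construction will not depend on the machine. For the analysis, fix the text of a $W$-variable state.

**Step 1: The induction.** For a procedure $\varphi$, let $\varphi(t)$ be the position at which it halts when started at position $t$. Call $\varphi$ *$\ell$-merging* if $\gtrsim N$ starts in $[0,N)$ each share their halting position with at least $\ell$ starts in $[0,N)$. Discarding small fibers gives the following criterion.

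(∗) If a set of $\gtrsim N$ starts in $[0,N)$ has $\lesssim N/\ell$ halting positions, then $\varphi$ is $\ell'$-merging for some $\ell'\le\ell$ with $\ell'\approx\ell$.

We begin with the procedure that halts at once, assigning it $\ell=1$ and span $\tau=M^3$. As long as $\tau<N/M^3$, we apply one of three operations, chosen at random. Each operation preserves the inequality $\tau\ge M^3\ell$.

Suppose that the current procedure $\varphi$ is $\ell$-merging. The *weight* of a position is the number of its preimages under $\varphi$. A start $t$ is *heavy* if $\varphi(t)$ has weight at least $\ell$. At least $pN$ starts in $[0,N)$ are heavy, where $p$ is a negative power of $\log k$, fixed in advance for each stage of the induction. Put
$$\nu=\lceil p^{-1}\log^2k\rceil,\qquad U=\lceil60\nu\tau/\eta\rceil,\qquad V=GU .$$
Thus $U\approx\tau$ and $\tau/U=o(p)$. Call $t$ *periodic* if the $V$ symbols starting at $\varphi(t)$ have a period of at most $\tau$.

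There is a set $E\subseteq[0,N)$ of at least $pN/3$ heavy starts, all of one of the following kinds.

- Case 0: $\varphi(t)$ has weight at least $M\ell$.
- Case 1: $\varphi(t)$ has weight less than $M\ell$, and $t$ is not periodic.
- Case 2: $t$ is periodic.

Operation 0 keeps $\varphi$ and replaces $\tau$ by $\tau'=M\tau$. In Case 0, criterion (∗) gives $\ell'\approx M\ell$.

**Step 2: Operation 1.** The new procedure makes up to $M$ trials. Each trial waits for a delay, runs $\varphi$, and reads a word $w$ of length $V$ while computing
$$h(w)=\sum_{s}g_s(w_s)\bmod 2M .$$
The procedure halts when $h(w)=0$, or after the last trial. The delays are independent and uniform in $[0,4V)$. The entries $g_s(\cdot)$ are independent and uniform modulo $2M$, so the hashes of distinct words are pairwise independent. The new span is $\tau'=6MV$.

Assume Case 1, and imagine that all $M$ trials are run. Call a trial *useful* if it starts $\varphi$ in $E$ and its word differs from all earlier words.

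Let trial $i$ begin at $t_i$. Then $V\le t_{i+1}-t_i\le6V$. With conditional probability at least $1/4$ we have $t_{i+1}\in[t_i+2V,t_i+4V]$. Hence each point of $[t_i,t_i+6V)$ is the start of $\varphi$ in trial $i$ or $i+1$ with conditional probability at least $1/(16V)$. For $i<M$ these intervals cover $[t_1,t_1+(M-1)V)$. The expected number of trials that start $\varphi$ in $E$ is therefore at least
$$\frac{|E\cap[t_1,t_1+(M-1)V)|}{32V}.$$
Since $MV\lesssim MG\tau\le NG/M^2$, we have $MV=o(pN)$. The average of the displayed quantity over $t_1\in[0,N)$ is thus at least $(M-1)p/128$.

Occurrences of a word with no period of at most $\tau$ are more than $\tau$ apart. Given the past, a trial therefore starts $\varphi$ in $E$ and produces a specified word with probability at most
$$\frac{(5V/\tau+1)M\ell}{4V}\le\frac2{M^2}.$$
The expected number of useful trials is consequently at least $(M-1)p/128-2$.

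A useful trial is the first with hash zero with probability at least $\frac1{2M}(1-\frac M{2M})=\frac1{4M}$. So the expected fraction of starts that halt at the end of a useful trial is at least $p/600$. With probability at least $p/1200$, this fraction is at least $p/1200$.

The corresponding halting positions have the form $z+V$, where $z\in\varphi(E)$ and the word at $z$ has hash zero. Since $|\varphi(E)|\le2N/\ell$, their expected number is at most $N/(M\ell)$. The probability that their number exceeds $2400/p$ times this bound is at most $p/2400$. By (∗), with probability $\gtrsim1$ the new procedure is $\ell'$-merging with $\ell'\approx M\ell$.

**Step 3: Operation 2.** Draw $\nu$ independent delays, uniform in $[0,2\tau)$. A *round* runs $\varphi$ a total of $\nu$ times, preceded by the respective delays, and then runs a test of length $U$. It lasts between $U$ and $(1+\eta/20)U$ steps.

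The new procedure repeats the same round. It records the first estimate, and halts when a later estimate differs from it by more than $\eta/4$. It also halts after $\Lambda$ rounds, where $\Lambda$ is a uniformly chosen power of 2 in $[G/2,\,2MW/U]$. The new span is $\tau'=2\Lambda U$.

Assume Case 2, and assume that the test has accuracy $\eta/20$. Disregard the limit $\Lambda$ for the moment.

From a start in $E$, the procedure makes more than $G/2$ rounds. Indeed, two estimates taken within the periodic stretch differ by at most $2(\tau/U+\eta/20)<\eta/4$.

It also halts by position $MW$. Otherwise the test windows cover each window of length $W$ in $[0,MW)$, apart from a fraction $\eta/10+o(1)$. The mean of each such window is then within $\eta/4+\eta/20+\eta/10+o(1)<\eta/2$ of the first estimate. This contradicts variability.

Cut $[0,N)$ into intervals of length $U$, the last possibly shorter. Call an interval *rich* if it has at least $pU/10$ points of $E$. Rich intervals contain at least $pN/8$ points of $E$.

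Let $t$ be the first point of $E$ in a rich interval. The text has a period $P\le\tau$ on $[t+\tau,t+V)$. Whether a start $t'$ is heavy depends only on the text in $[t'-\tau,t'+2\tau)$. Hence heaviness is $P$-periodic on $[t+2\tau,t+V-4\tau]$, and richness shows that its density there is at least $p/40$.

In a round that begins in $[t+U,t+3U]$, each run of $\varphi$ therefore has a heavy start with conditional probability at least $p/80$. By the choice of $\nu$ and a union bound, with probability $1-o(1)$ every such round, for every rich interval, includes a heavy start.

For some value of $\Lambda$, a set $E'$ of $\gtrsim N$ points of $E$ in rich intervals leads to between $\Lambda/2$ and $\Lambda$ rounds. This value is drawn with probability $\gtrsim1$. The limit $\Lambda$ then has no effect on the runs from $E'$.

Group the intervals into stretches of length $\Lambda U/4$. In a stretch that meets $E'$, take $t$ as above for its last rich interval. Every run from a point of $E'$ in this stretch makes a full round beginning in $[t+U,t+3U]$. It therefore finishes some run of $\varphi$ at a position in $[t,t+5U]$ of weight at least $\ell$. There are at most $6U/\ell$ such positions. The position, the index of the run of $\varphi$ within the round, and the recorded estimate, if any, determine the final halting position. Thus $E'$ has
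$$\lesssim\Big(1+\frac N{\Lambda U}\Big)\frac U\ell$$
halting positions. By (∗), we obtain $\ell'\approx\ell\min\{\Lambda,N/U\}$.

**Step 4: Conclusion.** Each operation multiplies $\tau$ by at least $G$, so there are $O(\delta^{-2})$ operations. With probability $\gtrsim1$, each of them matches its case and succeeds.

Operation 1 multiplies $\tau/\ell$ by $\lesssim G$, and it is used at most $2/\delta$ times. The other operations multiply $\tau/\ell$ by $\lesssim1$, unless $\Lambda>N/U$. Hence $\tau/\ell\lesssim M^5$, and at the end $\ell\gtrsim N/M^8$. An operation with $\Lambda>N/U$ is necessarily the last, and gives $\ell'\approx\ell N/U\gtrsim N/M^5$. In either case the final procedure $\varphi$ is $\ell^*$-merging, for a fixed number $\ell^*\approx W/M^8$.

Whatever the random choices, each operation preserves the bound $\lesssim M\tau$ on the number of states, and the final span is at most $4MW$. The scanner waits for a uniform delay in $[0,N)$ and then runs $\varphi$. Let $Z$ be the set of states to which $\varphi$ leads from at least $\ell^*$ states. Then $|Z|\le k/\ell^*$.

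Finally, the states at positions $0,\dots,N-1$ are distinct. Otherwise the text has preperiod and period at most $N$, and any two windows of length $W$ have means within $4N/W<\eta$ of each other. So $\gtrsim N$ of the delays lead into $Z$. ∎

### 4.3 Probes

We next construct an experiment that estimates the machine's response to a letter and then monitors that response. Its duration will be charged to visits to the small sets of Lemma 1.

Let $Y$ be a finite $\varepsilon$-net of $\mathrm{conv}\,\Sigma$, and put
$$\kappa=\lceil1/\delta\rceil+1,\qquad W_j=M^j,\qquad \eta=\frac\varepsilon{4\kappa},\qquad\gamma_j=3\varepsilon-4j\eta .$$
Then $Mk\le W_\kappa<W_{\kappa+1}\le k^2$, and $\gamma_j\ge2\varepsilon$ for $j\le\kappa$.

A *cell of level $j$* is a test of length $W_j$ or, for $j\ge1$, a scanner with $W=W_{j-1}$. We assign it *length* $W_j$; it lasts at most $5W_j$ steps. The length of a sequence of cells is the sum of their lengths. All initial parts considered below consist of whole cells.

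For $y\in Y$ and $j\le\kappa$, a *watch of level $j$ for $y$* is defined recursively. It ends with an *alarm* as soon as one of its tests of level $j$ returns an estimate farther than $\gamma_j$ from $y$. Until then it acts as follows.

- For $j=0$, it repeats the test of level 0.
- For $j\ge1$, it repeats a fixed list of $Q$ rounds. Each round consists of an *opening*, followed by $\lceil1/\varepsilon\rceil$ tests of level $j$. The opening is a scanner of level $j$, a test of level $j$, or a watch of level $j-1$ for $y$, run until its own alarm.

A *probe of the letter $a$* plays $a$ throughout, and goes through epochs $j=0,\dots,\kappa$. Epoch $j$ is a list of $Q$ items, each of one of two kinds.

- A scanner of level $j+1$.
- A test of level $j$, whose estimate is rounded to a point $y\in Y$. The probe announces the *offer* $(a,y)$, and then runs a watch of level $j$ for $y$ until its alarm.

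The last item of epoch $\kappa$ is of the second kind. The kinds of all other items and openings are drawn uniformly and independently in advance, each with its own scanner. The number $Q$ is a sufficiently large power of $\log k$, rounded up.

Given the machine, let $Z_0$ contain all states. For $j\ge1$, let $Z_j$ be the union of the sets from Lemma 1, over all letters and all scanners of level $j$. Then
$$W_j|Z_j|\lesssim kM^9. \tag{1}$$
A cell of level $j$ is a *hit* if it ends with the machine in $Z_j$. The *credit* of a sequence of cells is the total length of its hits.

**Lemma 2** *With probability $1-O(k^{-2})$, the following hold for all letters and initial states.*

*(i) Every offer $(a,y)$ satisfies $d(y,K_a)\le2\varepsilon$. A watch that follows an offer in epoch $\kappa$ never ends.*

*(ii) An initial part of a probe that contains an offer has length $\lesssim M\cdot\text{credit}$.*

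*(iii) If an initial part of a watch of level $j$ for $y$ has length $L\ge MW_j/2$, then it lasts $(1+O(\varepsilon))L$ steps, and its mean is within $O(\varepsilon)$ of $y$.*

**Proof.** We may assume that all cells that are tests have accuracy $\eta$.

**Step 1: Proof of (i).** The first assertion follows from the convexity of $K_a$. Every text has preperiod and period at most $k$. Its windows of length $W_\kappa$ therefore have means within $4/M$ of each other. All later estimates of level $\kappa$ are thus within $\varepsilon+2\eta+4/M<\gamma_\kappa$ of the offered point.

**Step 2: The length of a watch.** Consider a state at which a round of a watch of level $j\ge1$ begins. Let $\mu$ be the mean of the next $W_j$ symbols. There are three possibilities.

- The state is $W_{j-1}$-variable. Then a scanner is a hit with probability $\gtrsim1$.
- We have $\|\mu-y\|>\gamma_j+\eta$. Then a test raises the alarm.
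- Neither holds. Then every window of length $W_{j-1}$ among these symbols has mean within $\eta$ of $\mu$. Its estimate is within $\gamma_j+3\eta<\gamma_{j-1}$ of $y$. So a watch of level $j-1$ lasts at least $W_j$ steps.

Given the earlier rounds and the watches of lower levels, the opening produces one of these outcomes with probability $\gtrsim1$. We choose $Q$ so that all $Q$ openings fail with probability at most $k^{-3}$. By a union bound, we may assume that every complete pass through the list contains a hit of level $j$, or a watch of level $j-1$ that lasts at least $W_j$ steps.

We claim that every initial part of a watch of level $j$ satisfies
$$\text{length}\lesssim W_j+\text{credit}. \tag{2}$$
For $j=0$, every cell is a hit. Assume (2) for $j-1$. Each pass, complete or not, then has length $\lesssim W_j$ plus its credit. A complete pass has credit $\gtrsim W_j$. This comes either from its hit, or from (2) applied to its long watch of level $j-1$, since $W_{j-1}=W_j/M$. Summing over passes proves (2).

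**Step 3: Proof of (ii).** Consider an item of epoch $j<\kappa$. If its initial state is $W_j$-variable, a scanner is a hit with probability $\gtrsim1$. Otherwise, after an offer, the estimates of level $j$ within the first $W_{j+1}$ symbols stay within $\varepsilon+3\eta<\gamma_j$ of the offered point. The watch then lasts at least $W_{j+1}-W_j$ steps.

By the same union bound and (2), we may assume that every completed epoch $j$ has credit $\gtrsim W_{j+1}$. By (2), an initial part that ends in epoch $j$ has length $\lesssim W_{j+1}+\text{credit}$. If $j\ge1$, the preceding epoch supplies credit $\gtrsim W_j$. If $j=0$, the test that produced the offer supplies credit 1. This proves (ii).

**Step 4: Proof of (iii).** Call scanners, and tests that raise alarms, *waste*. The last, incomplete round of a watch of level $i$ has waste at most $2W_i$ at its own level. Adding the incomplete rounds nested in it gives at most $4W_i$.

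A complete round of level $i$ is charged with its opening scanner, or with the incomplete rounds just described for its opening watch. This charge is at most $W_i$, while the round has tests of total length at least $W_i/\varepsilon$. The total waste is therefore at most $\varepsilon L+4W_j=O(\varepsilon L)$.

Every other cell is a test, whose duration equals its length and whose mean is within $3\varepsilon+\eta$ of $y$. ∎

### 4.4 The controller

The controller keeps a ranked collection of plans for reaching $F$. When a plan receives the offer that it is waiting for, the controller tries to prolong that offer until it outweighs everything played since that plan, or a higher one, last advanced. The highest plan that advances infinitely often then determines the average.

**Proof of Proposition 3:** We analyze the play on the event of Lemma 2.

**Step 1: Plans.** Let $R=\lceil|A|/\varepsilon\rceil$. A *plan* is a list of $R$ pairs $(a,y)\in A\times Y$ whose second coordinates have their average in $B(F,3\varepsilon)$. Number the plans $1,\dots,r$. The number $r$ does not depend on $\delta$, and we set
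$$\delta=\theta/(4r+19).$$

Given one offer $(a,y_a)$ for each letter, some plan consists only of these offers. Indeed, by Lemma 2(i) and the hypothesis, a convex combination of the $y_a$ lies in $B(F,2\varepsilon)$. It remains to round its weights to multiples of $1/R$.

**Step 2: Stopwatches.** There are stopwatches $h=-1,0,\dots,r$, implemented by integer registers $b_h$ that are initially zero. Stopwatch $h$ reads
$$s_h=b_{-1}+\dots+b_h.$$
To *reset* it, add $s_h$ to $b_{h+1}$ if $h<r$, and set $b_{-1},\dots,b_h$ to zero. This also resets all lower stopwatches.

Let $\sigma_h$ be the largest power of $M$ not exceeding $\max\{1,s_h/M\}$. When a cell of level $j$ begins, set $b_{-1}=W_j$. Then, for $h=0,\dots,r$ in order, round $b_h$ up to a multiple of $\sigma_{h-1}$. When the cell ends, reset stopwatch $-1$.

Between resets, a reading never decreases, and it depends only on what has happened since its last reset. During one run of stopwatch $h-1$, the successive roundings of $b_h$ amount to a single rounding. They add at most $1/M$ times the last value of $s_{h-1}$. Hence, if $L$ is the length played since stopwatch $h$ was last reset,
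$$L\le s_h\le(1+1/M)^{h+1}L\le2L. \tag{3}$$

**Step 3: The rules.** For now we allow unbounded registers. Each plan $i$ has a cyclic pointer to one of its entries, which it *awaits*. It also has a stored price $\pi_i$ and a count $c_i$, both initially zero.

The controller probes the letters in cyclic order. When an offer is announced that no plan awaits, the probe ends. Otherwise, let $i$ be the highest plan that awaits it, and define the *price*
$$\pi=\max\{\pi_i,\ \text{the least power of $M$ that is at least }Ms_i\}.$$
The controller resets stopwatch 0 and runs the watch that follows the offer. If the alarm comes first, the probe continues. If a cell ends with $s_0\ge\pi$ and the alarm has not come, the probe ends. We call the part of the watch just played a *purchase* by plan $i$.

After a purchase by plan $i$, the controller makes these updates.

- It advances the pointer of plan $i$.
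- If $\pi>\pi_i$, it sets $(\pi_i,c_i)=(\pi,1)$. Otherwise it increases $c_i$ by 1. If now $c_i=R$, it *clears* the plan by setting $(\pi_i,c_i)=(0,0)$.
- It clears all plans below $i$, and resets stopwatch $i$.

Every probe ends, by Lemma 2(i). By Step 1, any $|A|$ consecutive probes include a purchase.

At an offer in epoch $j$ we have $s_i\ge W_j$, and so $\pi\ge MW_j$. By (3), a purchase has length $(1+O(1/M))\pi$. By Lemma 2(iii), it lasts $(1+O(\varepsilon))\pi$ steps, and its mean is within $O(\varepsilon)$ of the offered point.

**Step 4: Finite waiting periods are short.** For $i\ge1$, an *$i$-period* runs from the beginning of play, or from a reset of stopwatch $i$, to the beginning of the next purchase by a plan numbered at least $i$. We claim that every finite $i$-period has length
$$L\le K:=kM^{2r+11}. \tag{4}$$

Call a cell *plain* if it is not part of a purchase. Consider the purchases by a plan $h<i$ within the period. This plan is clear when the period begins. By (3), a purchase that raises $\pi_h$ has price at most $2M^2$ times the length of the $h$-period just before it. At most $R-1$ further purchases use that stored price. These $h$-periods are disjoint, and consist of plain cells and purchases by lower plans.

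By induction on $h$, therefore, $L$ is $\lesssim M^{2r}$ times the total length of the plain cells. The plain part of each probe is an initial part that contains an offer. Lemma 2(ii) gives
$$L\lesssim M^{2r+1}\sum_jW_jn_j, \tag{5}$$
where $n_j$ is the number of plain hits of level $j$ in the period.

To bound $n_j$, label each such hit by the following data, taken at its end:

- the state of the machine, which belongs to $Z_j$;
- the letter, the position in the probe and in its nested watches, and the offered point, if any;
- all pointers and counts, and the stored prices of the plans below $i$;
- for each plan $h$, a number $\pi_h^*$.

Here $\pi_h^*$ is the price of the purchase that causes the next reset of stopwatch $h$, provided that plan $h$ itself makes this purchase, within the period or immediately after it. Otherwise $\pi_h^*=\infty$.

For $h\ge i$, the number $\pi^*_h$ is the same for all hits in the period. For $h<i$, the finite prices are powers of $M$ bounded by $2M^2L$. Thus there are $\lesssim|Z_j|(3+\log L)^{2r}$ labels.

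The label determines the rest of the period. A watch following an offer that is already in progress must end in an alarm, because the hit is plain. Until stopwatch $h$ is next reset, we may replace the prices of plan $h$ by $\pi_h^*$. The true prices are nondecreasing during that time. So every watch that ended in an alarm still does so, and the purchase, if there is one, is reproduced exactly. After the reset, the reading, stored price and count of a plan $h<i$ can be computed from the label and the reconstructed play.

In particular, the label determines the number of cells that remain in the period. Distinct hits of level $j$ therefore have distinct labels. Equations (1) and (5) yield
$$L\lesssim kM^{2r+10}(3+\log L)^{2r},$$
which implies (4).

**Step 5: The number of states.** By (3) and (4), every price that is actually paid is at most $2M^2K$. During a finite $h$-period and the purchase that follows it, $s_h$ is therefore at most $K':=10M^2K$.

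If $s_h$ exceeds $K'$, the current $h$-period is thus infinite, and no plan numbered at least $h$ will ever purchase again. At that moment the controller may discard the registers $b_h,\dots,b_r$ and treat the prices of these plans as infinite. This does not change the play. Since every 1-period is finite, the readings $s_{-1}\le s_0\le s_1$ never exceed $K'$. We use this truncated controller, completed arbitrarily in situations that cannot arise on the event of Lemma 2.

There are boundedly many possibilities for $(\sigma_{-1},\dots,\sigma_r)$. Fix one. During a cell, $b_h$ is a multiple of $\sigma_{h-1}$ and is less than $M^2\sigma_h$. It therefore takes at most $M^2\sigma_h/\sigma_{h-1}$ values. The product over the retained registers telescopes, and is at most $M^{2r+2}K'/\sigma_{-1}$.

A cell of level $j$ has $\lesssim MW_j\le M^3\sigma_{-1}$ states. All remaining data take $\lesssim1$ values. The size of the controller is thus
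$$\lesssim M^{2r+5}K'=10\,kM^{4r+18},$$
which is at most $k^{1+\theta}$ for large $k$.

**Step 6: The long-run average.** Let $i$ be the highest plan that purchases infinitely often, and consider the play after all purchases by higher plans. Prices are bounded, so plan $i$ is cleared infinitely often. By (4), the time between consecutive clearings is bounded.

Between two consecutive clearings, the last $R$ purchases of plan $i$ have a common price $\pi$, and they cover each entry of the plan once. By Step 3, they last $(1+O(\varepsilon))R\pi$ steps in total, and their joint mean is within $O(\varepsilon)$ of the average $z$ of the plan.

There are fewer than $R$ purchases of plan $i$ at each lower power of $M$. Each purchase of plan $i$ is preceded by an $i$-period whose length is at most $1/M$ times its price. All the remaining play between the two clearings therefore lasts $O(R\pi/M)$ steps.

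Hence the mean between any two consecutive clearings is within $O(\varepsilon)$ of the same point $z$. So is the long-run average. Since $z\in B(F,3\varepsilon)$, the proposition follows. ∎
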